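# The sharp modulus of continuity for boundary feedbacks in the heat equation with noisy dynamical boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear heat equation on an interval with dynamical boundary conditions, when noise and control act on the boundary only. The control is a bounded, time dependent feedback with modulus of continuity $rK(\log(e/r))$, where $K$ is doubling and $K(y)/y$ is nondecreasing. We prove that all such feedbacks give a strongly solvable closed loop equation if and only if
$$\int_1^\infty \big(y/K(y)^2\big)^{2/5}\,dy=\infty .$$
For the moduli $r\log^p(1/r)$ the threshold is $p=7/4$, against $p=1$ without noise. In particular, no Hölder exponent below one is sufficient. As an application, for each initial state we construct a running cost, uniformly convex in the control and of class $C^{1,\beta}$ for every $\beta<1$, for which an optimal control exists in the weak formulation only.

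*Keywords:* dynamical boundary conditions, boundary noise, pathwise uniqueness, Osgood condition, optimal feedback.

## 1. Setting of the problem

We consider heat conduction in $[0,1]$, where each endpoint has a mass and is driven by a noisy control:
$$
\begin{cases}
\partial_tu=\partial_x^2u,\qquad v_i(t)=u(t,i),\\
dv_i=\big[-b_iv_i+(-1)^i\partial_xu(t,i)+z_i(t)\big]dt+dV_i(t),\qquad i=0,1 .
\end{cases}\tag{1}
$$
Here $b_0,b_1>0$, $t\in[0,T]$ and $V$ is a standard Wiener process in $\mathbb R^2$. This is the model of Bonaccorsi, Confortola and Mastrogiacomo [4], with $f=g=0$ and $h=I$ in their notation.

The state space is $\mathcal X=L^2(0,1)\times\mathbb R^2$. By [4, Section 2], the linear part of (1) is the nonpositive self-adjoint operator $\mathbb A$ associated with the form
$$a(\mathbf u,\mathbf u)=\int_0^1u'(x)^2dx+b_0u(0)^2+b_1u(1)^2,\qquad \mathbf u=(u,u(0),u(1)),\quad u\in H^1(0,1).$$
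We write $S(t)=e^{t\mathbb A}$, denote by $P:\mathbb R^2\to\mathcal X$ the inclusion of the boundary component, and let $e_0,e_1$ be the standard basis of $\mathbb R^2$. A feedback $z(t)=\gamma(t,X_t)$ turns (1) into the closed loop equation
$$dX_t=\mathbb AX_t\,dt+P\big[\gamma(t,X_t)\,dt+dV_t\big],\qquad X_0=\mathbf u_0,\tag{2}$$
understood in the mild sense. For bounded Borel $\gamma$, Girsanov's theorem gives a weak solution and shows that the law of $(V,X)$ is unique. A solution is *strong* if it is adapted to the augmented filtration of $V$.

The optimal feedback synthesis in [4], which is based on [9], uses the weak formulation. Our aim is to find exactly how much regularity of the feedback is needed to make it strong.

**Assumption 1.** The function $K:[1,\infty)\to[1,\infty)$ is such that $K(y)/y$ is nondecreasing and $K(2y)\le C_KK(y)$ for some constant $C_K$.

Let $\mathcal C_K$ be the class of bounded Borel maps $\gamma:[0,T]\times\mathcal X\to\mathbb R^2$ such that, for some $C$ and all $t$,
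$$|\gamma(t,\mathbf u)-\gamma(t,\mathbf u')|\le C\,rK\big(\log(e/r)\big),\qquad 0<r=|\mathbf u-\mathbf u'|\le1 .$$
We set
$$\mathcal I(K)=\int_1^\infty\Big(\frac{y}{K(y)^2}\Big)^{2/5}dy .$$

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal I(K)=\infty$. For every $\gamma\in\mathcal C_K$ and every $\mathbf u_0\in\mathcal X$, equation (2) has a strong solution and pathwise uniqueness holds.*

**Theorem 3.** *Let Assumption 1 hold and let $\mathcal I(K)<\infty$. For every $\mathbf u_0\in\mathcal X$ there is $\gamma\in\mathcal C_K$, continuous on $[0,T]\times\mathcal X$ and smooth for $t>0$, such that (2) has no strong solution. In particular, pathwise uniqueness fails.*

For $K(y)=y^p(1+\log y)^q$ with $p\ge1$ and $q\ge0$, the whole class $\mathcal C_K$ is therefore strongly well posed exactly when
$$p<\tfrac74,\qquad\text{or}\qquad p=\tfrac74\ \text{ and }\ q\le\tfrac54 .$$
The feedbacks of Theorem 3 are Hölder continuous in the state of every order below one, uniformly in time. They also occur as optimal feedbacks.

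**Theorem 4.** *Let Assumption 1 hold, fix $\mathbf u_0$, and consider the control problem of [4] for (1), recalled in Section 5.*

*(a) Suppose that $\mathcal I(K)=\infty$, that the costs satisfy the hypotheses of [4], and that the optimal feedback law belongs to $\mathcal C_K$. Then there is an optimal control adapted to $V$.*

*(b) Suppose that $\mathcal I(K)<\infty$. There are costs satisfying the hypotheses of [4] whose optimal feedback law belongs to $\mathcal C_K$, and for which no optimal control is adapted to the driving Wiener process. The control set is the closed unit disc and the terminal cost is zero. Uniformly in time, the running cost is uniformly convex in the control and of class $C^{1,\beta}$ in state and control, for every $\beta<1$.*

Regularization by noise in Hilbert spaces has been widely studied since Da Prato and Flandoli [8]; see [1, 2, 3] for recent results. These papers treat Hölder drifts, with noises that act on infinitely many modes. For degenerate equations in finite dimension, Hölder exponents below one are again sufficient: see [5] for chains and [6] for the kinetic equation. These results do not cover (2), and we know of no earlier uniqueness result for (2) beyond Osgood's condition.

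The first additive equation without a strong solution is Tsirelson's [15], whose drift depends on the past. The work closest to Theorem 3 is that of Hess-Childs and Rowan [11]. They construct planar counterexamples with drifts of negative regularity for Brownian noise, and of Hölder exponent below $1/2$ for fractional noise. We borrow their strategy: a random, rapidly refreshed drift separates two solutions scale after scale, at the central limit rate. The proof of Theorem 2 uses the dyadic martingale decomposition behind Lê's stochastic sewing lemma [12]. As in [3], we combine it with inf-convolution and the Cameron–Martin formula.

On the control side, Guatteri and Masiero [10] obtain strong optimal controls for a heat equation with boundary noise by solving a Hamiltonian system. Control problems whose optimal dynamics have no strong solution appear in [7, 16], in other settings.

The following heuristic explains the integral. Suppose that two solutions are at distance $e^{-y}$. In time $L$, a boundary perturbation fills a layer of width $\sqrt L$, where it has relative $L^2$ norm $L^{1/4}$. At precision $e^{-y}$, fresh noise becomes visible at that depth after time $L/y$. Hence the feedback gives about $y$ uncorrelated pushes, each of relative size $K(y)L^{1/4}L/y$. Their sum is of order one when $L=(y/K(y)^2)^{2/5}$, so $\mathcal I(K)$ is the time needed to separate from distance zero.

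The new analytic ingredient is a matching pair of estimates for the delay $L/y$, given in Lemmas 6 and 7. The main probabilistic difficulty in Theorem 3 is that an exact criterion leaves only a constant gain per scale. Theorems 2, 3 and 4 are proved in Sections 3, 4 and 5. We do not treat interior reaction terms or interior noise, and we do not claim that the criterion is necessary for time independent feedbacks.

## 2. Smoothing properties

From now on Assumption 1 is in force. It implies that $K$ is increasing, that $K(y)\ge y$, and that $K(y')\le C(y'/y)^{C}K(y)$ for $y'\ge y$. In particular,
$$K(y')e^{-y'}\le CK(y)e^{-y},\qquad y'\ge y\ge1.\tag{3}$$

**Lemma 5.** *For $\operatorname{Re}z>0$ and $t>0$,*
$$\|(S(z)-I)P\|\le C|z|^{1/4},\qquad \|\mathbb AS(t)P\|\le Ct^{-3/4}.$$

*Proof.* Since $S(z)$ is a contraction, for the first bound we may assume $\varepsilon=|z|\le1/4$. Given a unit vector $p\in\mathbb R^2$, let $\mathbf w$ be the piecewise linear element of the form domain that has boundary values $p$ and vanishes on $[\sqrt\varepsilon,1-\sqrt\varepsilon]$. Then $|Pp-\mathbf w|\le C\varepsilon^{1/4}$ and $a(\mathbf w,\mathbf w)\le C\varepsilon^{-1/2}$. By the spectral theorem,
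$$|(S(z)-I)Pp|\le2|Pp-\mathbf w|+2\varepsilon^{1/2}a(\mathbf w,\mathbf w)^{1/2}\le C\varepsilon^{1/4}.$$
The second bound follows from Cauchy's estimate. ∎

Thus the formula
$$\int_0^tS(t-q)P\,dY_q=PY_t+\int_0^t\mathbb AS(t-q)PY_q\,dq\tag{4}$$
defines the convolution for every continuous path $Y$ with $Y_0=0$, and (2) has a pathwise meaning. It is equivalent to a path dependent equation in $\mathbb R^2$ for $Y=V+\int\gamma\,dt$, to which the Yamada–Watanabe theorem applies.

### 2.1 Propagation of boundary signals

For $0<L\le1/9$, define a unit vector of $\mathcal X$ and two kernels by
$$\ell_L=\big(L^{-1/4}\mathbf 1_{[\sqrt L,2\sqrt L]},0\big),\qquad k_L^j(s)=\langle S(s)Pe_j,\ell_L\rangle,\quad j=0,1 .$$

**Lemma 6.** *For all $s>0$ we have $0\le k_L^j(s)\le2L^{1/4}e^{-L/(4s)}$. Moreover, there are $\bar L,c_1>0$ such that*
$$k_L^0(s)\ge c_1L^{1/4}\qquad\text{if }L\le \bar L\text{ and }\frac{L}{4C_K}\le s\le2L .$$

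*Proof.* Normal contractions operate on $a$, so $S$ is sub-Markovian. Hence the interior component $u$ of $S(s)Pe_j$ solves the heat equation with zero initial datum and continuous boundary data $v_0,v_1$ with values in $[0,1]$.

Let $T_0,T_1$ be the hitting times of $0$ and $1$ for the diffusion with generator $\partial_x^2$ started at $x$. Then
$$u(s,x)=\sum_{i=0,1}\mathbb E\big[v_i(s-T_i);\ T_i<T_{1-i},\ T_i\le s\big],$$
$$\mathbb P(T_i\le s)=\operatorname{erfc}\frac{|x-i|}{2\sqrt s}\le e^{-|x-i|^2/(4s)} .$$
For $x\in[\sqrt L,2\sqrt L]$ both distances $|x-i|$ are at least $\sqrt L$, which gives the upper bound.

If $j=0$, strong continuity gives $v_0\ge1/2$ on $[0,2\bar L]$ for small $\bar L$. In the stated range of $s$,
$$u(s,x)\ge\tfrac12\big(\operatorname{erfc}(2\sqrt{C_K})-\mathbb P(T_1\le2L)\big).$$
The last probability tends to zero with $L$, uniformly for $x\in[\sqrt L,2\sqrt L]$. ∎

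So a kernel can be exponentially small in $y$ up to time $\tau$ and reach full size at a time of order $y\tau$. The next lemma shows that no functional does this faster.

**Lemma 7.** *Let $|\ell|\le1$, $j\in\{0,1\}$ and $k(z)=\langle S(z)Pe_j,\ell\rangle$. Suppose that $e^{-y}\le\tau\le1$ and $\|k\|_{L^2(0,\tau)}\le e^{-y}$. Then*
$$|k(L)|\le Ce^{-cy}\quad(\tau\le L\le2\tau),\qquad\quad |k'(L)|\le CL^{-3/4}e^{-cy\tau/L}\quad(L\ge\tau).$$

*Proof.* By Lemma 5, $k$ is $1/4$-Hölder on $[0,\infty)$. Averaging over subintervals of length $e^{-4y/3}\le\tau$ gives $|k|\le Ce^{-y/3}$ on $[0,\tau]$.

The function $F(z)=z^{-1/4}(k(z)-k(0))$ is holomorphic and bounded by $C$ in the right half plane, and $|F|\le Ce^{-y/12}$ on $[\tau/2,\tau]$. Let $\varpi$ be the harmonic measure of the slit $[1/2,1]$ in the slit half plane, extended by $1$ on the slit. The two-constants theorem [14] gives
$$|F(z)|\le C\exp\big(-y\,\varpi(z/\tau)/12\big).$$

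The function $\varpi$ is continuous and positive, so $\varpi\ge c$ on the disc $|z-1|\le1/2$. Outside this disc, the maximum principle gives
$$\varpi(z)\ge c\log\Big|\frac{z+1}{z-1}\Big|=\frac c2\log\Big(1+\frac{4\operatorname{Re}z}{|z-1|^2}\Big).$$
Hence $\varpi(z/\tau)\ge c\tau/L$ when $L\ge\tau$ and $|z-L|\le L/2$. On this disc we obtain $|k(z)-k(0)|\le CL^{1/4}e^{-cy\tau/L}$. Both claims follow, the second by Cauchy's estimate. ∎

### 2.2 Gaussian averages of the feedback

Let $G_\tau=\int_0^\tau S(\tau-q)P\,dV_q$. For a bounded map $\varphi$ on $[0,T]\times\mathcal X$, write $\varphi_t^\tau(\mathbf u)=\mathbb E\,\varphi(t,\mathbf u+G_\tau)$.

**Proposition 8.** *Let $\gamma\in\mathcal C_K$ and let $\Lambda\ge2$ be a power of $2$. There is a Borel map $\varphi$, Gâteaux differentiable and $CK(\Lambda)$-Lipschitz in the state, such that $|\gamma-\varphi|\le CK(\Lambda)e^{-\Lambda}$. Moreover, for $\tau=2^{-n}$ with $n\ge1$, and for all $t,\mathbf u$,*
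$$\|\nabla\varphi_t^\tau(\mathbf u)S(L)P\|\le CK(n),\qquad \tau\le L\le2\tau,\tag{5}$$
$$\|\nabla\varphi_t^\tau(\mathbf u)\mathbb AS(L)P\|\le C\kappa_n(L),\qquad L\ge\tau,\tag{6}$$
*where $\kappa_n(L)=L^{-3/4}\big[K(n)+K(\Lambda\wedge2^nL)\big]$. The constants do not depend on $\Lambda$ or $n$.*

*Proof.* By (3), for every $y\ge1$,
$$|\gamma(t,\mathbf u)-\gamma(t,\mathbf u')|\le CK(y)\big(|\mathbf u-\mathbf u'|+e^{-y}\big).$$
For $y=2^j$, replace each component $\gamma_i$ by
$$\inf_{\mathbf u'}\big\{\gamma_i(t,\mathbf u')+CK(y)|\mathbf u-\mathbf u'|\big\}.$$
Then convolve with a centred Gaussian measure of full support and first moment at most $e^{-y}$. We obtain a Borel map $\varphi_{(j)}$ that is $CK(2^j)$-Lipschitz and within $CK(2^j)e^{-2^j}$ of $\gamma$. It has linear directional derivatives along the dense Cameron–Martin space. Being Lipschitz, it is Gâteaux differentiable. Let $\varphi$ be the map $\varphi_{(j)}$ with $2^j=\Lambda$.

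Let $\Delta$ be a component of $\varphi_{(j)}-\varphi_{(j-1)}$. By the Cameron–Martin formula, for $g\in L^2(0,\tau;\mathbb R^2)$,
$$\Big|\int_0^\tau\nabla\Delta_t^\tau(\mathbf u)S(s)Pg(s)\,ds\Big|\le\|\Delta\|_\infty\|g\|_{L^2}\le CK(2^j)e^{-2^{j-1}}\|g\|_{L^2}.$$
If $2^{j-1}\ge n$, Lemma 7 therefore applies with $y=2^{j-1}$ and $\ell=\nabla\Delta_t^\tau(\mathbf u)/(CK(2^j))$. The remaining differences, together with $\varphi_{(0)}$, add up to a $CK(n)$-Lipschitz map, for which we use Lemma 5.

It remains to sum over $j$. The series $\sum_jK(2^j)e^{-c2^j}$ converges, which gives (5). By Assumption 1,
$$\sum_{1\le 2^j\le\Lambda}K(2^j)e^{-c2^j\tau/L}\le CK\big(\Lambda\wedge (L/\tau)\big),$$
which gives (6). ∎

## 3. The abstract problem: pathwise uniqueness

Let $X,X'$ be two solutions of (2) on the same filtered space and with the same $V$. We use only that $X_0=X_0'$, so by iteration we may assume $T\le1$. Put
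$$\xi=X-X',\qquad h_t=\gamma(t,X_t)-\gamma(t,X_t'),\qquad Z_t=\int_0^th_q\,dq .$$
We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. By (4), for $r\le t$,
$$S(t-r)\xi_r=S(t-r)PZ_r+\int_0^r\mathbb AS(t-q)PZ_q\,dq .\tag{7}$$

**Proposition 9.** *Let $\gamma\in\mathcal C_K$. There are constants $C,C_*$ such that the following holds for every sufficiently large $\Lambda=2^j$, with*
$$\mu=\mu(\Lambda)=C_*\big(K(\Lambda)^2/\Lambda\big)^{2/5}.$$
*If $N\ge0$ and $\|Z_t\|_2\le w(t):=e^{-\Lambda}+Ne^{\mu t}$ on $[0,T]$, then*
$$\|Z_t\|_2\le CK(\Lambda)e^{-\Lambda}+\tfrac12Ne^{\mu t},\qquad t\in[0,T].$$

*Proof.* Take $\varphi$ from Proposition 8. By (7) and Lemma 5, $\|\xi_t\|_2\le Cw(t)$, and hence $\|h_t\|_2\le CK(\Lambda)w(t)$. With $r_n=(t-2^{-n})^+$, define
$$H_n(t)=\varphi_t^{t-r_n}\big(S(t-r_n)X_{r_n}\big)-\varphi_t^{t-r_n}\big(S(t-r_n)X'_{r_n}\big).$$
Then $H_0=0$, and $H_n(t)$ converges boundedly to $\varphi(t,X_t)-\varphi(t,X_t')$.

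*Step 1: the size of $H_n$.* Fix $n\ge1$ and $\tau=2^{-n}$. If $t\le\tau$, then $H_n(t)=H_{n-1}(t)=0$. For $t>\tau$, write $r=r_n$ and $s=r_{n-1}$, so that $t-r=\tau$ and $\tau\le t-s\le2\tau$. By (5)–(7), for $v\in\{r,s\}$,
$$\sup_{\mathbf u}\big|\varphi_t^\tau(\mathbf u+S(t-v)\xi_v)-\varphi_t^\tau(\mathbf u)\big|\le C\Big(K(n)|Z_v|+\int_0^v\kappa_n(t-q)|Z_q|\,dq\Big).\tag{8}$$
The right side is $\mathcal F_v$-measurable. Its $L^2$ norm is at most $CA_n(t)$, where
$$A_n(t)=K(n)w(t)+\int_\tau^{t\vee\tau}\kappa_n(L)w(t-L)\,dL .$$
In particular, $\|H_n(t)\|_2\le CA_n(t)$.

*Step 2: the martingale part.* Write $H_n-H_{n-1}=M_n+B_n$, where $M_n(t)=H_n(t)-\mathbb E[H_n(t)\mid\mathcal F_s]$. The variables $M_n(t)$ and $M_n(t')$ are orthogonal when $|t-t'|\ge2\tau$. Therefore
$$\Big\|\int_0^tM_n(q)\,dq\Big\|_2\le C\sqrt\tau\Big(\int_0^tA_n(q)^2dq\Big)^{1/2}.\tag{9}$$

*Step 3: the remainder.* Let $F(\mathbf u)=\varphi_t^\tau(\mathbf u+S(t-s)\xi_s)-\varphi_t^\tau(\mathbf u)$ and
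$$\mathcal E=\exp\Big(-\int_s^r\gamma(q,X_q')\cdot dV_q-\frac12\int_s^r|\gamma(q,X_q')|^2dq\Big).$$
By Girsanov's theorem, $H_{n-1}(t)=\mathbb E[\mathcal E\,F(S(\tau)X_r')\mid\mathcal F_s]$. Hence
$$B_n(t)=\mathbb E\big[(1-\mathcal E)F(S(\tau)X_r')\mid\mathcal F_s\big]+\mathbb E\big[H_n(t)-F(S(\tau)X_r')\mid\mathcal F_s\big].$$
Since $\mathbb E[|1-\mathcal E|\mid\mathcal F_s]\le C\sqrt\tau$, estimate (8) bounds the $L^2$ norm of the first term by $C\sqrt\tau A_n(t)$.

The variable $H_n(t)-F(S(\tau)X'_r)$ is an increment of $\varphi_t^\tau$ along the vector
$$\int_s^rS(t-q)Ph_q\,dq=S(\tau)PZ_r-S(t-s)PZ_s+\int_s^r\mathbb AS(t-q)PZ_q\,dq .$$
The left side and (5) bound its $L^2$ norm by $CK(n)\tau K(\Lambda)w(t)$. The right side, together with (5), (6) and the bound $\kappa_n\le C\tau^{-3/4}K(n)$ on $[\tau,2\tau]$, bounds it by $CK(n)w(t)$. Thus
$$\|B_n(t)\|_2\le C\sqrt\tau A_n(t)+CK(n)\big(1\wedge\tau K(\Lambda)\big)w(t).\tag{10}$$

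*Step 4: summation.* We have
$$A_n(t)\le C\big(K(n)+K(\Lambda)\big)e^{-\Lambda}+CNe^{\mu t}\big(K(n)+I_n\big),$$
where
$$I_n=\int_{2^{-n}}^\infty L^{-3/4}K(\Lambda\wedge2^nL)e^{-\mu L}dL .$$
Now $K(y)\le yK(\Lambda)/\Lambda$ for $y\le\Lambda$, and $\sum_n2^{-n/2}(\Lambda\wedge2^nL)\le C\sqrt{\Lambda L}$. Consequently
$$\sum_n2^{-n/2}I_n\le CK(\Lambda)\Lambda^{-1/2}\int_0^\infty L^{-1/4}e^{-\mu L}dL\le CK(\Lambda)\Lambda^{-1/2}\mu^{-3/4}.$$
Since $K$ grows polynomially,
$$\sum_n2^{-n/2}K(n)<\infty,\qquad \sum_nK(n)\big(1\wedge2^{-n}K(\Lambda)\big)\le C(\log\Lambda)^C .$$
Summing (9) and the time integral of (10) over $n$, and adding the error $\gamma-\varphi$, we get
$$\|Z_t\|_2\le CK(\Lambda)e^{-\Lambda}+CNe^{\mu t}\Big[\mu^{-1/2}+\frac{K(\Lambda)}{\Lambda^{1/2}\mu^{5/4}}+\frac{(\log\Lambda)^C}{\mu}\Big],$$
with $C$ independent of $\mu$. The middle term in the bracket equals $C_*^{-5/4}$, and $\mu\ge C_*\Lambda^{2/5}$. It suffices to take first $C_*$ and then $\Lambda$ large. ∎

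### Proof of Theorem 2

Suppose that $\|Z_t\|_2\le e^{-\Lambda}$ on $[0,t_0]$. Apply Proposition 9 with
$$N=\sup_{t\le T}e^{-\mu t}\big(\|Z_t\|_2-e^{-\Lambda}\big)^+<\infty .$$
Only times $t\ge t_0$ contribute to this supremum. Hence $N\le CK(\Lambda)e^{-\Lambda-\mu t_0}+N/2$, and
$$\|Z_t\|_2\le e^{-\Lambda}+2CK(\Lambda)e^{-\Lambda+\mu(t-t_0)} .$$
For large $\Lambda$, this is at most $e^{-\Lambda/2}$ whenever $t\le t_0+\Lambda/(4\mu(\Lambda))$.

Start from $t_0=0$ and apply this successively with $\Lambda=2^{j_1},2^{j_1-1},\dots,2^{j_0}$, where $j_0$ is large. We obtain
$$\|Z_t\|_2\le\exp(-2^{j_0-1})\qquad\text{for }t\le T\wedge\sum_{j=j_0}^{j_1}\frac{2^j}{4\mu(2^j)} .$$
The series diverges because $\mathcal I(K)=\infty$. Letting $j_1\to\infty$ and then $j_0\to\infty$ gives $Z=0$, and so $X=X'$. The Yamada–Watanabe theorem gives a strong solution. ∎

## 4. A feedback with no strong solution

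### 4.1 A small ball estimate

Let $\rho(x)=|e^{ix}-1|$ for $x\in\mathbb R$. This function is $1$-Lipschitz and bounded by $2$.

Let $Q=\sum a_iU_i$ be a finite sum, with $U_i$ independent and uniform on $[-1,1]$, and let $s^2=\sum a_i^2$. For $d\in\mathbb R$, put $\nu=\max\{\rho(d),1\wedge s\}$. We claim that
$$\mathbb P\big(\rho(d+Q)<2\eta\nu\big)\le C\sqrt\eta,\qquad\eta>0.\tag{11}$$

We may assume $\eta<1/4$ and $s>0$. The density of $Q$ is log-concave. It is therefore unimodal and bounded by the inverse of its standard deviation [13, Lemma 5.5]. Summing over periods gives
$$\mathbb P(\rho(d+Q)<r)\le Cr/(1\wedge s).$$
This proves (11) if $1\wedge s\ge\sqrt\eta\,\nu$. Otherwise $\nu=\rho(d)$ and $s<\sqrt\eta\,\nu$. The event then forces $|Q|\ge\nu/2$, and Chebyshev's inequality applies.

We need a version of (11) in which the coefficients depend on the earlier variables.

**Lemma 10.** *Let $0<\theta\le1$ and let $(\mathcal G_n)_{n=0}^m$ be a filtration. Let $U_n$ be $\mathcal G_n$-measurable, uniform on $[-1,1]$ and independent of $\mathcal G_{n-1}$. Let $D_n$ be $\mathcal G_{n-1}$-measurable and put $\sigma_n=\rho(D_n)$. Suppose that the $D_n$ and a random variable $D'$ satisfy*
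$$\Big|D_n-d_n-\frac1{\sqrt m}\sum_{i<n}k_{n,i}\sigma_iU_i\Big|\le\theta e^{-m},\qquad\Big|D'-d-\frac1{\theta\sqrt m}\sum_{i=1}^mc_i\sigma_iU_i\Big|\le e^{-m},$$
*where $d,d_n,k_{n,i},c_i$ are deterministic, and*
$$|k_{n,i}|\le\theta e^{-m/(n-i)},\qquad C_0^{-1}\le c_i\le C_0,\qquad q:=\Big(\frac1m\sum_{n=1}^m\rho(d_n)^2\Big)^{1/2}\ge e^{-m/4}.$$
*Then, with $C,c>0$ depending only on $C_0$,*
$$\mathbb P\big(\rho(D')<e^{-r}\min\{1,q/\theta\}\big)\le Ce^{-c\sqrt r},\qquad0\le r\le m/2 .$$

*Proof.* We may assume that $r$ is large. Put $N=\lfloor\sqrt{2r}\rfloor\le\sqrt m$ and $\eta=e^{-N/4}$. Split $\{1,\dots,m\}$ into consecutive groups $B_1,\dots,B_N$ of size at most $\lceil m/N\rceil$. Within a group, $|k_{n,i}|\le\theta e^{-N}$. Let $\|\cdot\|_{(j)}$ denote the conditional $L^2$ norm given the past before $B_j$.

*Step 1: freezing the coefficients.* For $n\in B_j$, set
$$\bar\sigma_n=\rho\Big(d_n+\frac1{\sqrt m}\sum_{i<\min B_j}k_{n,i}\sigma_iU_i\Big).$$
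Put
$$s_j^2=\frac1m\sum_{n\in B_j}\bar\sigma_n^2,\qquad\Delta_j^2=\frac1m\sum_{n\in B_j}\|\sigma_n-\bar\sigma_n\|_{(j)}^2 .$$
These quantities are known before $B_j$. Orthogonality of martingale differences gives $\Delta_j\le\theta e^{-N}(s_j+\Delta_j)+\theta e^{-m}$. Hence
$$\Delta_j\le2\theta\big(e^{-N}s_j+e^{-m}\big).\tag{12}$$

Define $T_0=d$ and
$$T_j=T_{j-1}+\frac1{\theta\sqrt m}\sum_{i\in B_j}c_i\sigma_iU_i=T_{j-1}+Q_j+E_j,$$
where $Q_j$ is the same sum with $\bar\sigma_i$ in place of $\sigma_i$. Let $\nu_j=\max\{\rho(T_{j-1}),\min\{1,s_j/\theta\}\}$. Since $s_j\le2\nu_j$, (12) gives
$$\|E_j\|_{(j)}\le C(e^{-N}\nu_j+e^{-m}).$$
Finally, let
$$w_j^2=\frac1m\sum_{n>\max B_j}\Big|\frac1{\sqrt m}\sum_{i\in B_j}k_{n,i}\sigma_iU_i\Big|^2 .$$
Then $\|w_j\|_{(j)}\le s_j+\Delta_j\le3(s_j+e^{-m})$. The triangle inequality gives $q\le\sum_j(s_j+w_j)$.

*Step 2: a good event.* Apply (11) and Chebyshev's inequality conditionally on the past before each group. Outside an event of probability $CN\sqrt\eta$, we have for all $j$
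$$\rho(T_{j-1}+Q_j)\ge2\eta\nu_j,\qquad|E_j|\le\eta^{-1}(e^{-N}\nu_j+e^{-m}),\qquad w_j\le\eta^{-1}(s_j+e^{-m}).$$

Put $s_*=\max_js_j$. The last inequality gives $q\le2N\eta^{-1}(s_*+e^{-m})$. Since $N$ is large and $q\ge e^{-m/4}$, it follows that $s_*\ge\eta^2q$.

The first two inequalities give $\rho(T_j)\ge\eta\nu_j-\eta^{-1}e^{-m}$. Iterating from a group where $s_j=s_*$, we find
$$\rho(D')\ge\eta^{N+2}\min\{1,q/\theta\}-3\eta^{-1}e^{-m}\ge e^{-N^2/2}\min\{1,q/\theta\}.$$
In the last step we used $\eta^{N+2}\ge2e^{-N^2/2}$ and
$$e^{-N^2/2}\min\{1,q/\theta\}\ge e^{-3m/4}\ge3\eta^{-1}e^{-m}.$$
As $N^2/2\le r$ and $N\sqrt\eta\le Ce^{-c\sqrt r}$, the lemma follows. ∎

### 4.2 Construction of the feedback

Assume $\mathcal I(K)<\infty$. We shall fix a small $\theta\le1/40$, and then a large integer $m_*$ depending on $\theta$ and $T$. For $m\ge m_*$, put
$$L_m=\Big(\frac{\sqrt m}{\theta^2K(m)}\Big)^{4/5},\qquad t_m=\sum_{j>m}L_j,\qquad\tau_m=\frac{\theta L_m}m,\qquad s_{m,n}=t_m+n\tau_m .$$
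The series converges because $\mathcal I(K)<\infty$. Moreover,
$$L_{m+1}\le L_m\le C_KL_{m+1},\qquad K(m)\,\tau_mL_m^{1/4}=\frac1{\theta\sqrt m}.\tag{13}$$

We call $[t_m,t_m+L_m]$ the $m$-th block; time increases as $m$ decreases. The block begins with the $m$ intervals $I_{m,n}=[s_{m,n-1},s_{m,n})$, $1\le n\le m$. We take $m_*$ so large that all blocks lie in $[0,T]$, and that $L_m\le\bar L$ and $2K(m)e^{-m}\le1$ for $m\ge m_*$. We abbreviate $\ell_{L_m}$ to $\ell_m$, and $(k^0_{L_m},k^1_{L_m})$ to $k_m=(k_m^0,k_m^1)$.

Let $\alpha=(\alpha_{m,n})$ be independent complex random variables. Each is distributed as the projection on the equatorial plane of a uniform point of the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $\operatorname{Re}(\alpha_{m,n}\omega)$ is uniform on $[-1,1]$ whenever $|\omega|=1$. We denote the law of $\alpha$ by $\mathbf P$.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le2$ and $\int\chi=1$. For $t\in I_{m,n}$, define
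$$\Theta(t,\mathbf u)=e^m\big\langle S(s_{m,n}-t)\ell_m,\mathbf u\big\rangle,$$
$$\gamma^\alpha(t,\mathbf u)=K(m)e^{-m}\,\chi\Big(\frac{t-s_{m,n-1}}{\tau_m}\Big)\operatorname{Re}\big(\alpha_{m,n}e^{i\Theta(t,\mathbf u)}\big)\,e_0 .\tag{14}$$
At all other times put $\gamma^\alpha=0$. On the $m$-th block,
$$|\gamma^\alpha|\le2K(m)e^{-m},\qquad\|\nabla\gamma^\alpha\|\le2K(m),\qquad\|\nabla^2\gamma^\alpha\|\le2K(m)e^m.\tag{15}$$

Use the second bound at distances $r\le e^{1-m}$, and the first bound together with (3) at larger distances. This shows that $\gamma^\alpha\in\mathcal C_K$ for every $\alpha$. The map $\gamma^\alpha$ is continuous, and it is smooth for $t>0$. It is Lipschitz in the state away from $t=0$, so (2) has a unique pathwise solution from any positive starting time.

Let $\Omega_{m_0}$ be the set of continuous paths $V$ such that
$$\sup_{t\in I_{m,n}}\Big|\int_{s_{m,n-1}}^tk_m(s_{m,n}-s)\cdot dV_s\Big|\le e^{-5m}\qquad\text{for all }m\ge m_0,\ 1\le n\le m .$$
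By Lemma 6, $|k_m|\le e^{-8m}$ on $(0,\tau_m]$. By Doob's inequality, the complement of $\Omega_{m_0}$ has Wiener measure at most $\sum_{m\ge m_0}me^{-6m}\le C/m_0$.

### 4.3 Separation of two solutions

We introduce a small perturbation just before time $t_M$. Let $g_M(0)=0$. Let $\dot g_M=e^{-M}L_M^{-5/4}e_0$ on the third quarter of the $(M+1)$-th block, and $\dot g_M=0$ elsewhere. Since $L_M^{-1}$ grows polynomially, $\|\dot g_M\|_{L^2}\to0$. Put
$$\mathbf w_M=\int_0^{t_M}S(t_M-s)P\dot g_M(s)\,ds .$$

**Proposition 11.** *The parameters $\theta$ and $m_*$ can be chosen so that the following holds for all large $m_0$ and all $M>m_0$. Fix $V\in\Omega_{m_0}$ and $\mathbf u\in\mathcal X$. Let $X,X'$ be the pathwise solutions with feedback $\gamma^\alpha$ and noise $V$, started at time $t_M$ from $\mathbf u$ and $\mathbf u+\mathbf w_M$. Then*
$$\mathbf P\big(|X'_{t_{m_0}}-X_{t_{m_0}}|<e^{-2m_0}\big)\le C/m_0,$$
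*where $C$ does not depend on $m_0,M,V,\mathbf u$.*

*Proof.* We reveal the coefficients $\alpha_{m,n}$, $m\le M$, in chronological order. Put $\xi=X'-X$ and
$$d_{m,n}=e^m\big\langle\ell_m,S(n\tau_m)\xi_{t_m}\big\rangle,\qquad q_m^2=\frac1m\sum_{n=1}^m\rho(d_{m,n})^2,\qquad R_m=\log\frac2{q_m}\in[0,\infty].$$
Thus $d_{m,n}$ is the difference of phases that would be seen on $I_{m,n}$ if the feedback were switched off in the $m$-th block.

On the support of $\dot g_M$, the lag $s_{M,n}-s$ lies in $[L_M/(4C_K),2L_M]$. Lemma 6 gives $c\le d_{M,n}\le1/2$. Hence $R_M\le C_1$, with $C_1$ independent of $\theta$.

*Step 1: reduction to Lemma 10.* Fix $m_0<m\le M$ and condition on the earlier blocks. For $t\in I_{m,n}$, the mild equation gives
$$\Theta(t,X_t)-\Theta(s_{m,n-1},X_{s_{m,n-1}})=e^m\int_{s_{m,n-1}}^tk_m(s_{m,n}-s)\cdot\big(dV_s+\gamma^\alpha(s,X_s)\,ds\big).$$
Since $V\in\Omega_{m_0}$, this has modulus at most $2e^{-4m}$. The same holds for $X'$.

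Let $\Theta_n,\Theta_n'$ be the phases of $X,X'$ at time $s_{m,n-1}$. Put $D_n=\Theta'_n-\Theta_n$ and $\sigma_n=\rho(D_n)$. Write $e^{i\Theta_n'}-e^{i\Theta_n}=\sigma_n\omega_n$ with $|\omega_n|=1$, taking $\omega_n=1$ if $\sigma_n=0$. Then $U_n=\operatorname{Re}(\alpha_{m,n}\omega_n)$ is uniform on $[-1,1]$ and independent of the earlier coefficients. On $I_{m,n}$,
$$\gamma^\alpha(t,X_t')-\gamma^\alpha(t,X_t)=K(m)e^{-m}\chi\Big(\frac{t-s_{m,n-1}}{\tau_m}\Big)\big(\sigma_nU_n+\varepsilon_t\big)e_0,\qquad|\varepsilon_t|\le4e^{-4m}.$$

Insert this into the mild equation for $\xi$ and use (13). For $1\le n\le m$ and $1\le p\le m-1$, we obtain
$$D_n=d_{m,n}+\frac1{\sqrt m}\sum_{i<n}k_{n,i}\sigma_iU_i+O\big(\theta^{-1}\sqrt m\,e^{-4m}\big),$$
$$d_{m-1,p}=d^{\,0}_p+\frac1{\theta\sqrt m}\sum_{i=1}^mc_{p,i}\sigma_iU_i+O\big(\theta^{-1}\sqrt m\,e^{-4m}\big),$$
where $d_p^{\,0}$ is determined by $\xi_{t_m}$. The coefficients are the following averages over $s\in I_{m,i}$, weighted by $\chi$.

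- The coefficient $k_{n,i}$ is the average of $\theta^{-1}L_m^{-1/4}k_m^0(s_{m,n}-s)$. The lag is at most $2(n-i)\tau_m$. By Lemma 6, for small $\theta$,
$$|k_{n,i}|\le2\theta^{-1}\exp\Big(-\frac m{8\theta(n-i)}\Big)\le\theta e^{-m/(n-i)}.$$
- The coefficient $c_{p,i}$ is the average of $e^{-1}L_m^{-1/4}k_{m-1}^0(s_{m-1,p}-s)$. The lag lies in $[L_{m-1}/(2C_K),2L_{m-1}]$. By Lemma 6, $C_0^{-1}\le c_{p,i}\le C_0$, with $C_0$ independent of $\theta$.

For large $m_*$, both error terms are at most $\theta e^{-m}$. So on the event $\{R_m\le m/4\}$, Lemma 10 applies to each $D'=d_{m-1,p}$.

*Step 2: one block.* If $q_{m-1}<x/\sqrt2$, then $\rho(d_{m-1,p})<x$ for at least half of the indices $p$. Put $\Gamma=\log(1/\theta)$ and, on $\{R_m\le m/4\}$,
$$\zeta_m=\big(R_{m-1}-(R_m-\Gamma)^+\big)^+ .$$
On this event, Lemma 10 and Markov's inequality give
$$\mathbf P(\zeta_m>r\mid\text{earlier blocks})\le Ce^{-c\sqrt r},\qquad0\le r\le m/2,$$
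with $C,c$ independent of $\theta$.

Let $\hat\zeta_m=\min\{\zeta_m,m/2\}$ on $\{R_m\le m/4\}$, and $\hat\zeta_m=0$ otherwise. Its conditional first and sixth moments are bounded by a constant $C_2$ independent of $\theta$. We now fix $\theta$ so small that also $\Gamma\ge\max\{C_1,C_2+1\}$, and then fix $m_*$.

*Step 3: all blocks.* Let $m_0\ge\max\{m_*,8\Gamma\}$ and suppose that $R_{m_0}>m_0/4$. Let $m$ be the largest index in $[m_0,M]$ with $R_m>m/4$. Since $R_M\le\Gamma$, we have $m<M$. Let $m+k$ be the smallest index above $m$ with $R_{m+k}\le\Gamma$.

For $m+1<j\le m+k$, we have $\zeta_j\le R_{j-1}\le j/2$, so $\zeta_j=\hat\zeta_j$. Also $m/4<(R_{m+1}-\Gamma)^++\hat\zeta_{m+1}$, whether or not the truncation at $m+1$ is active. Since $R_j>\Gamma$ for $m<j<m+k$, it follows that
$$\frac m4<\sum_{j=m+1}^{m+k}\hat\zeta_j-(k-1)\Gamma .$$
The conditional means of the $\hat\zeta_j$ are at most $\Gamma-1$. Subtracting them, we find that a sum of $k$ martingale differences exceeds $m/4+k-\Gamma\ge m/8+k$.

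For fixed $m$ and $k$, Burkholder's inequality bounds the probability of this by $Ck^3/(m+k)^6$. Summing over $k\ge1$ and $m\ge m_0$ gives
$$\mathbf P(R_{m_0}>m_0/4)\le C/m_0 .$$
Since $q_{m_0}\le e^{m_0}|\xi_{t_{m_0}}|$, the proposition follows. ∎

### Proof of Theorem 3

Let $\mathbb P^\alpha$ be the law of the weak solution $(V,X)$ of (2) with feedback $\gamma^\alpha$. It is measurable in $\alpha$ by Girsanov's formula.

Let $X^M$ coincide with $X$ up to the midpoint of the $(M+1)$-th block, and afterwards solve the equation driven by $V+g_M$. The feedback vanishes on the second half of that block, so $X^M_{t_M}=X_{t_M}+\mathbf w_M$.

The law of $(V,X_{t_M})$ under $\mathbb P^\alpha$ does not depend on the coefficients $\alpha_{m,n}$ with $m\le M$. Indeed, these act only after $t_M$, and the later increments of $V$ are Brownian and independent of the past. Proposition 11, the bound on the complement of $\Omega_{m_0}$ and Fubini's theorem give
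$$\int\mathbb P^\alpha\big(|X^M_{t_{m_0}}-X_{t_{m_0}}|<e^{-2m_0}\big)\,\mathbf P(d\alpha)\le\frac C{m_0},\qquad M>m_0.\tag{16}$$

Suppose that (2) has a strong solution for a given $\alpha$. By uniqueness of the joint law, $X=\Phi(V)$ holds $\mathbb P^\alpha$-a.s. for a nonanticipating Borel map $\Phi$. The law of $V+g_M$ is equivalent to Wiener measure. Hence $\Phi(V+g_M)$ solves the equation driven by $V+g_M$, and it agrees with $X$ until the perturbation starts. Therefore $X^M=\Phi(V+g_M)$ almost surely.

The shifts $g_M$ tend to zero uniformly, and their Cameron–Martin densities are bounded in $L^2$. By Lusin's theorem, $\Phi(V+g_M)\to\Phi(V)$ in probability. So for this $\alpha$, the integrand in (16) tends to $1$ as $M\to\infty$.

By Fatou's lemma, the set of such $\alpha$ has outer measure at most $C/m_0$ for every large $m_0$. Thus for almost every $\alpha$ there is no strong solution. Pathwise uniqueness then fails by the Yamada–Watanabe theorem. ∎

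**Remark.** Without noise, the threshold for $K(y)=y^p$ is $p=1$. Osgood's argument gives uniqueness for $p=1$. For $p>1$, take $\mathbf u_0=0$ and $\gamma=\omega(v_0^+)e_0$, where $\omega$ is a bounded concave modulus equal to $r\log^p(e/r)$ near zero. Then $v_0=k*\omega(v_0^+)$, where $k(t)=\langle S(t)Pe_0,Pe_0\rangle\ge1/2$ for small $t$. Monotone iteration from a nonzero solution of $\dot y=\omega(y)/2$, $y(0)=0$, produces a second solution besides zero.

## 5. Stochastic control problem

We recall the framework of [4, Section 4] for the system (1). An admissible control system consists of a filtered probability space, a Wiener process $\mathbf W=(W,V)$, and a predictable control $z$ with values in a bounded Borel set $\mathcal Z\subset\mathbb R^2$. The interior noise $W$ is independent of $V$ and does not enter (1). The cost and the Hamiltonian are
$$J(z)=\mathbb E\int_0^T\lambda(t,X_t,z_t)\,dt+\mathbb E\,\phi(X_T),\qquad\psi(t,\mathbf u,\mathbf w)=\inf_{z\in\mathcal Z}\big\{\lambda(t,\mathbf u,z)+\langle\mathbf w,Pz\rangle\big\}.$$

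The hypotheses of [4] on the state equation hold trivially for (1). Those on the costs [4, Assumption 16] hold, in particular, under the following conditions:

1. $\lambda$ is measurable, bounded, and Lipschitz in $\mathbf u$ uniformly in $(t,z)$.
2. $\phi$ and $\psi(t,\cdot,\cdot)$ are continuously differentiable, with uniformly bounded gradients in $\mathbf u$.
3. The infimum defining $\psi$ is attained at a unique point.

By [4, Theorem 17], an optimal system then exists, and a system is optimal exactly when it obeys the optimal feedback law.

### Proof of Theorem 4

(a) By Theorem 2, the closed loop equation has a strong solution. The corresponding control is adapted to $V$ and obeys the optimal feedback law, so it is optimal.

(b) Let $\gamma=\gamma^\alpha$ be a feedback of the form (14) for which (2) has no strong solution. The obvious cost $\frac12|z-\gamma|^2$ is not uniformly Lipschitz in $\mathbf u$, so we localize it in $z$.

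Let $\mathcal Z$ be the closed unit disc and let $\phi=0$. Take a smooth $\vartheta:\mathbb R^2\to[0,1]$ that equals $1$ on $\{|z|\le1\}$ and vanishes on $\{|z|\ge2\}$. Put $a_m=2K(m)e^{-m}$ and let $B\ge1$ be a constant. On the $m$-th block, define
$$\lambda(t,\mathbf u,z)=\tfrac12|\Psi|^2,\qquad\Psi=z-\vartheta\Big(\frac z{Ba_m}\Big)\gamma(t,\mathbf u).$$
At other times put $\lambda=\frac12|z|^2$.

*Regularity.* We have $\Psi=z$ unless $|z|\le2Ba_m$. On that disc, (15) gives
$$|\Psi|\le3Ba_m,\qquad\|\nabla_z\Psi-I\|\le C/B,\qquad\|\nabla_z^2\Psi\|\le C/(B^2a_m).$$
Hence $\|\nabla_z^2\lambda-I\|\le C/B$. We fix $B$ so that $\nabla_z^2\lambda\ge\frac12I$.

Again by (15), the gradient of $\lambda-\frac12|z|^2$ in $(\mathbf u,z)$ is bounded by $CK(m)^2e^{-m}$, and its Hessian is bounded by $CK(m)^2$. The $\beta$-Hölder seminorm of this gradient is therefore at most $CK(m)^2e^{-(1-\beta)m}$, which is bounded in $m$. This proves condition 1 and the regularity stated in the theorem.

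By uniform convexity, the minimizer $z^*$ in the definition of $\psi$ is unique and depends continuously on $(\mathbf u,\mathbf w)$. By the envelope theorem, $\psi(t,\cdot,\cdot)$ is of class $C^1$, with $\nabla_{\mathbf u}\psi=\nabla_{\mathbf u}\lambda(t,\mathbf u,z^*)$ and $\nabla_{\mathbf w}\psi=Pz^*$. Thus conditions 2 and 3 hold.

*Optimal controls.* The function $\lambda$ is nonnegative and vanishes at $z=\gamma(t,\mathbf u)\in\mathcal Z$. By strict convexity, it vanishes nowhere else. The weak solution of the closed loop equation has zero cost from every initial time and state. Hence the value function is zero, the optimal feedback law is $\gamma$, and the state of every optimal system solves (2).

Suppose that an optimal control for the initial state $\mathbf u_0$ were adapted to the augmented filtration of $(W,V)$. Its state would be $X=\Phi(W,V)$, for a nonanticipating Borel map $\Phi$. Equation (2) is a pathwise identity that does not involve $W$, and $W$ is independent of $V$. By Fubini's theorem, $\Phi(w,V)$ would be a strong solution of (2) for almost every fixed path $w$. This contradicts the choice of $\gamma$. ∎

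## References

1. D. Addona, D. A. Bignamini, *Pathwise uniqueness in infinite dimension under weak structure conditions*, arXiv:2405.14819.
2. D. Addona, F. Masiero, E. Priola, *A BSDEs approach to pathwise uniqueness for stochastic evolution equations*, J. Differential Equations **366** (2023), 192–248.
3. L. Anzeletti, O. Butkovsky, M. Gerencsér, A. Shaposhnikov, *Uniqueness for stochastic differential equations in Hilbert spaces with irregular drift*, arXiv:2512.25003.
4. S. Bonaccorsi, F. Confortola, E. Mastrogiacomo, *Optimal control of stochastic differential equations with dynamical boundary conditions*, arXiv:0704.0524.
5. P.-E. Chaudru de Raynal, I. Honoré, S. Menozzi, *Strong regularization by Brownian noise propagating through a weak Hörmander structure*, Probab. Theory Related Fields **184** (2022), 1–83.
6. Z. Chen, Z. Hao, *Strong well-posedness of kinetic SDEs with spatially 1/2-Hölder drifts*, arXiv:2612.34720.
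7. A. M. G. Cox, B. A. Robinson, *SDEs with no strong solution arising from a problem of stochastic control*, arXiv:2205.02519.
8. G. Da Prato, F. Flandoli, *Pathwise uniqueness for a class of SDE in Hilbert spaces and applications*, J. Funct. Anal. **259** (2010), 243–267.
9. M. Fuhrman, G. Tessitore, *Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control*, Ann. Probab. **30** (2002), 1397–1465.
10. G. Guatteri, F. Masiero, *On the existence of optimal controls for SPDEs with boundary-noise and boundary-control*, arXiv:1110.6534.
11. E. Hess-Childs, K. Rowan, *Sharp pathwise nonuniqueness for additive SDEs*, arXiv:2604.23883.
12. K. Lê, *A stochastic sewing lemma and applications*, Electron. J. Probab. **25** (2020), paper 38.
13. L. Lovász, S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms **30** (2007), 307–358.
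14. T. Ransford, **Potential theory in the complex plane**, Cambridge University Press, 1995.
15. B. S. Tsirelson, *An example of a stochastic differential equation having no strong solution*, Theory Probab. Appl. **20** (1975), 416–418.
16. H. Wang, J. Zhang, *Forward backward SDEs in weak formulation*, arXiv:1712.08982.
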